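# A short proof of the error bound for correlated quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suresh, Sun, Ro and Yu showed that correlated quantization estimates a mean with an error governed by the mean deviation of the inputs. We give a short, self-contained proof of their guarantee that treats the one-bit and $k$-level protocols together. It uses one identity, which follows from symmetry, and the variance of a Bernoulli variable. The resulting constants are smaller, and in the one-bit bound they are the best possible for this protocol. The proof also shows that the $k$-level protocol does not need its random grid shift.

## 1 Introduction

In distributed learning, a server repeatedly averages values that clients can describe with only a few bits. Independent stochastic rounding gives an unbiased average, but its error need not improve when the clients hold similar values. Correlated quantization (Suresh et al., 2022) addresses this by spreading the clients' rounding thresholds evenly over $[0,1)$. This note simplifies its analysis. We begin with the notation.

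**Distributed mean estimation.** Client $i\in\{1,\dots,n\}$ holds $x_i\in\mathbb R$ and reports a quantized value $Q_i(x_i)$. The server estimates $\bar x=\frac1n\sum_i x_i$ by $\hat x=\frac1n\sum_i Q_i(x_i)$. The inputs are arbitrary and fixed. The mean squared error and the mean deviation are
$$
\mathcal E=\mathbb E(\hat x-\bar x)^2,\qquad \sigma_{\rm md}=\frac1n\sum_{i=1}^n|x_i-\bar x|.
$$

**The known guarantee.** The main result of Suresh et al. (2022, Theorems 2 and 3) concerns inputs in $[l,r)$. It states that their one-bit protocol is unbiased with
$$
\mathcal E\le \frac{3\sigma_{\rm md}(r-l)}{n}+\frac{12(r-l)^2}{n^2},\tag{1}
$$
and that their protocol with $k\ge3$ levels is unbiased with
$$
\mathcal E\le\frac{12}{n}\min\left(\frac{\sigma_{\rm md}(r-l)}{k},\frac{(r-l)^2}{k^2}\right)+\frac{48(r-l)^2}{n^2k^2}.\tag{2}
$$
Their guarantees for vectors and for optimization are derived from (2).

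## 2 Related Works

The thresholds in correlated quantization form a one-dimensional Latin hypercube sample (McKay et al., 1979). The total error is therefore a permutation statistic of the kind studied by Hoeffding (1951). Our identity (6) is a rearrangement of his classical variance calculation, and we prove it from scratch. Vardhan and Mazumdar (2025, Theorem 2) use a related calculation for a different compressor, also obtaining a bound in terms of pairwise differences of encodings.

Our two estimates are familiar as well. Rounding two numbers with a common threshold is a standard coupling, which Mayekar et al. (2021) apply to an input and its side information. Rounding one number with evenly spread thresholds gives a randomized form of Hermite's identity $\sum_{h=0}^{n-1}\lfloor x+h/n\rfloor=\lfloor nx\rfloor$.

The closest works are Suresh et al. (2022) and Panferov et al. (2024). The former contains the only earlier proof of (1) and (2) that we know. For (1), it moves the inputs to multiples of $1/n$, splits the error into three parts, and evaluates joint probabilities for pairs of thresholds. For (2), a second argument averages over a random shift of the grid and distinguishes whether two inputs share a grid interval. Panferov et al. prove the one-bit bound $(r-l)^2/(4n^2)$ when all inputs are equal, again by computing joint probabilities. Our theorem includes their bound as the case $\sigma_{\rm md}=0$.

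## 3 Our Contributions

We prove that on any fixed grid of spacing $\delta$, correlated quantization satisfies
$$
\mathcal E\le\frac1n\min\left(\sigma_{\rm md}\,\delta,\frac{\delta^2}{8}\right)+\frac{\delta^2}{4n^2}.
$$
Both (1) and (2) follow by substituting the value of $\delta$.

**A simpler proof.** Symmetry reduces the problem to two situations: one input rounded with all the thresholds, and two inputs rounded with one threshold. In each, the relevant integer takes at most two consecutive values, so its variance is immediate. We do not discretize the inputs, evaluate the joint law of two thresholds, or average over the position of the grid.

**Stronger conclusions.** The constants $3$ and $12$ in (1) become $1$ and $1/4$, and neither can be reduced further. Bound (2) also holds for a deterministic grid.

## 4 A Toy Example

Consider two clients who round to integers. A client with input $x$ and threshold $u\in[0,1)$ rounds up when $u$ is below the fractional part of $x$. Its output is thus $\lceil x-u\rceil$. Let the thresholds $U_1,U_2$ be uniform, with a joint law that is unchanged by swapping them. Write
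$$
e_{ij}=\lceil x_i-U_j\rceil-x_i
$$
for the error that client $i$ would make with the threshold of client $j$. The actual total error is $e_{11}+e_{22}$. Expanding and using the symmetry gives
$$
\mathbb E(e_{11}+e_{22})^2=\mathbb E(e_{11}-e_{21})^2+\mathbb E\big[(e_{11}+e_{12})(e_{21}+e_{22})\big].
$$

The first term involves only one threshold. It is small whenever the inputs are close, even if a grid point separates them. For instance, if $x_1=-\epsilon$ and $x_2=\epsilon$ with $0<\epsilon<1/2$, then a common threshold gives different outputs with probability $2\epsilon$.

Each factor in the second term involves only one input. It is the total error that the protocol would make if both clients held that input. So the dependence between the thresholds needs to be understood only for equal inputs. The same reduction works for $n$ clients.

## 5 Correlated Quantization in One Dimension

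We describe the protocol of Suresh et al. on a general grid $a+\delta\mathbb Z$.

> **Algorithm 1: correlated quantization on a grid.**
>
> **Input:** $x_1,\dots,x_n$, an offset $a$ and a spacing $\delta>0$.
>
> Draw a uniform permutation $\pi$ of $\{0,\dots,n-1\}$ and uniform $\gamma_1,\dots,\gamma_n\in[0,1/n)$, all independently. For each $i$:
>
> 1. Set $U_i=\pi_i/n+\gamma_i$.
> 2. Write $x_i=a+\delta(m_i+p_i)$ with $m_i\in\mathbb Z$ and $p_i\in[0,1]$.
> 3. Set $Q_i(x_i)=a+\delta(m_i+1_{U_i<p_i})$.
>
> **Output:** $\hat x=\frac1n\sum_i Q_i(x_i)$.

If $x_i$ is a grid point, both choices in step 2 give $Q_i(x_i)=x_i$. The two original protocols are the following special cases.

- **OneDimOneBitCQ** takes $a=l$ and $\delta=r-l$.
- **OneDimKLevelsCQ** takes $\delta=\frac{k+1}{k(k-1)}(r-l)$ and draws $a$ uniformly from $[l-\frac{r-l}{k},\,l)$, independently of the thresholds.

Here we follow the definitions in the text of their Section 5, which are the ones their proofs analyze. Their pseudocode has misprints in the rescaling.

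**Theorem 1.** *For all $a\in\mathbb R$, $\delta>0$ and $x_1,\dots,x_n\in\mathbb R$, Algorithm 1 is unbiased and*
$$
\mathcal E\le\frac1n\min\left(\sigma_{\rm md}\,\delta,\frac{\delta^2}{8}\right)+\frac{\delta^2}{4n^2}.
$$

The proof is in Appendix A. For one bit, substitute $\delta=r-l$. For $k\ge3$ levels, condition on $a$ and use $\delta\le 2(r-l)/k$. This gives (1) and (2) in the following stronger form.

**Corollary 1.** *For inputs in $[l,r)$, OneDimOneBitCQ is unbiased with*
$$
\mathcal E\le\frac{\sigma_{\rm md}(r-l)}{n}+\frac{(r-l)^2}{4n^2},
$$
*and for $k\ge3$, OneDimKLevelsCQ is unbiased with*
$$
\mathcal E\le\frac1n\min\left(\frac{2\sigma_{\rm md}(r-l)}{k},\frac{(r-l)^2}{2k^2}\right)+\frac{(r-l)^2}{n^2k^2}.
$$

The second bound also holds for the fixed grid with $a=l$ and $\delta=(r-l)/(k-1)$, for every $k\ge2$, since again $\delta\le2(r-l)/k$.

## 6 Extensions to High Dimensions

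Suppose now that $x_i\in\mathbb R^d$ and $\|x_i\|_2\le R$, and let $\sigma^d_{\rm md}=\frac1n\sum_i\|x_i-\bar x\|_2$. As in Suresh et al. (2022, Corollary 1), apply the $k$-level protocol to each coordinate with $l=-R$ and $r=R$, so that $\delta\le4R/k$. The mean deviations of the coordinates sum to $\frac1n\sum_i\|x_i-\bar x\|_1\le\sqrt d\,\sigma^d_{\rm md}$. Summing Theorem 1 over the coordinates therefore gives the following.

**Corollary 2.** *For $k\ge3$, the coordinatewise estimator is unbiased and*
$$
\mathbb E\|\hat x-\bar x\|_2^2\le\frac1n\min\left(\frac{4\sqrt d\,\sigma^d_{\rm md}R}{k},\frac{2dR^2}{k^2}\right)+\frac{4dR^2}{n^2k^2}.
$$

For $k=\max(3,\lceil\sqrt d\,\rceil)$, the error is at most $4\sigma^d_{\rm md}R/n+4R^2/n^2$. This is the estimate that enters their convergence rate for distributed SGD. The messages, and hence the communication cost, are unchanged.

## 7 Lower Bound

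Suresh et al. prove lower bounds, up to constant factors, for broad classes of quantizers. We do not revisit those results. For the one-bit protocol itself, our identity determines the best constants.

**Theorem 2.** *Suppose that $A$ and $B$ are constants such that OneDimOneBitCQ satisfies $\mathcal E\le A\sigma_{\rm md}/n+B/n^2$ for all $n$ and all inputs in $[l,r)=[0,1)$. Then $A\ge1$ and $B\ge1/4$.*

The proof is in Appendix B. It is not needed for the upper bounds.

## 8 Conclusion

The guarantee for correlated quantization rests on three properties of the thresholds. Each is uniform, their joint law is symmetric, and each of the $n$ equal cells of $[0,1)$ contains exactly one of them. These properties give the one-bit and $k$-level bounds in a single argument, for every position of the grid.

## A Proof of Theorem 1

Replacing $x_i$ by $(x_i-a)/\delta$, we may assume that $a=0$ and $\delta=1$. Put
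$$
e_{ij}=\lceil x_i-U_j\rceil-x_i=1_{U_j<p_i}-p_i,\qquad S_i=\sum_{j=1}^n e_{ij}.
$$
Each $U_j$ is uniform on $[0,1)$, so $\mathbb E e_{ij}=0$. Since $n(\hat x-\bar x)=\sum_i e_{ii}$, the estimator is unbiased.

If a random variable $Z$ takes values in two consecutive integers $m,m+1$ and has mean $m+p$, then
$$
\operatorname{Var}Z=p(1-p)\le\min\big(|\mathbb EZ|,\tfrac14\big),\tag{3}
$$
because $|m+p|\ge\min(p,1-p)$. We apply this twice.

**One input, all thresholds.** Each cell $[h/n,(h+1)/n)$, $0\le h<n$, contains exactly one threshold. The function $u\mapsto1_{u<p_i}$ is constant on all but at most one of these cells. Hence (3) applies to $Z=\sum_j1_{U_j<p_i}$ and gives
$$
\mathbb E S_i^2\le\tfrac14.\tag{4}
$$
This proves the theorem for $n=1$, so assume that $n\ge2$.

**Two inputs, one threshold.** The integer $Z=\lceil x_i-U_1\rceil-\lceil x_j-U_1\rceil$ differs from its mean $x_i-x_j$ by less than $1$. Hence (3) applies and gives
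$$
\mathbb E(e_{i1}-e_{j1})^2\le\min\big(|x_i-x_j|,\tfrac14\big).\tag{5}
$$

**Symmetry.** Permuting $U_1,\dots,U_n$ does not change their joint law. For $i\ne j$, the product $S_iS_j$ has $n$ terms that use the same threshold twice and $n(n-1)$ terms that use two different thresholds. Therefore
$$
\mathbb E[S_iS_j]=n\,\mathbb E[e_{i1}e_{j1}]+n(n-1)\,\mathbb E[e_{ii}e_{jj}].
$$
Adding $\frac n2\mathbb E(e_{i1}-e_{j1})^2$ cancels the first term on the right:
$$
\frac n2\,\mathbb E(e_{i1}-e_{j1})^2+\mathbb E[S_iS_j]=\frac n2\big(\mathbb Ee_{ii}^2+\mathbb Ee_{jj}^2\big)+n(n-1)\,\mathbb E[e_{ii}e_{jj}].
$$
The average of the right side over the $n(n-1)$ ordered pairs $i\ne j$ is $\sum_i\mathbb Ee_{ii}^2+\sum_{i\ne j}\mathbb E[e_{ii}e_{jj}]=n^2\mathcal E$. Thus
$$
n^2\mathcal E=\frac1{n(n-1)}\sum_{i\ne j}\left(\frac n2\,\mathbb E(e_{i1}-e_{j1})^2+\mathbb E[S_iS_j]\right).\tag{6}
$$

By (4) and the Cauchy–Schwarz inequality, $\mathbb E[S_iS_j]\le\frac14$. Since $|x_i-x_j|\le|x_i-\bar x|+|x_j-\bar x|$, the average of (5) over pairs is at most $\min(2\sigma_{\rm md},\frac14)$. We conclude that
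$$
n^2\mathcal E\le n\min\big(\sigma_{\rm md},\tfrac18\big)+\tfrac14.\qquad\blacksquare
$$

## B Proof of Theorem 2

First let every input equal $1/(2n)$. Then $\sigma_{\rm md}=0$ and $\sum_iQ_i(x_i)$ is a Bernoulli variable with mean $1/2$. So $\mathcal E=1/(4n^2)$, which forces $B\ge1/4$.

Next take an even integer $t\ge4$ and $n=t^3$. Place $t^2$ inputs at each of $\frac12-\frac1t$ and $\frac12+\frac1t$, and the rest at $\frac12$. Then $n\sigma_{\rm md}=2t$. All inputs are multiples of $1/n$, so every $S_i$ is identically zero.

There are $4t^2(n-2t^2)$ ordered pairs in which exactly one input equals $\frac12$. For each of them, the equality in (3) gives $\mathbb E(e_{i1}-e_{j1})^2=\frac1t(1-\frac1t)$. Keeping only these pairs in (6), we obtain
$$
2tA+B\ \ge\ n^2\mathcal E\ \ge\ \frac{2t^2(n-2t^2)}{n-1}\cdot\frac1t\Big(1-\frac1t\Big)\ \ge\ 2t\Big(1-\frac2t\Big)\Big(1-\frac1t\Big).
$$
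Dividing by $2t$ and letting $t\to\infty$ gives $A\ge1$. $\blacksquare$
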